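\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pp}{\succcurlyeq}
\newcommand{\eps}{\varepsilon}

\title{Connected Outcome Patterns for the Independence Axiom:\\ A Classification into Seven Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting the independence axiom to comonotonic acts gives Choquet expected utility, and restricting it to anticomonotonic acts gives expected utility. We classify all restrictions that confine the two acts' pairs of utilities to a member of a prescribed family of bounded connected sets (``patterns''), up to the unit and origin of utility. For monotonic continuous Anscombe--Aumann preferences whose utility ranges over the whole real line, only seven models can result. Under certainty independence the range condition can be dropped, and five remain. A single such pattern that is not contained in a line already decides the model. It gives Choquet expected utility if its coordinates never move in opposite directions, and expected utility otherwise. We also measure how critical anticomonotonic tests are. On acts with utilities in $[0,1]$, the distance from certainty equivalents to expected utility is at most $388$ times the largest anticomonotonic violation of independence, on every state space.

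\medskip\noindent
\textbf{Keywords}: independence, comonotonicity, anticomonotonicity, hedging, Choquet integral, ambiguity\\
\textbf{JEL Classification}: D81, C02
\end{abstract}

\section{Introduction}

Several leading ambiguity models were found by requiring the independence axiom of Anscombe and Aumann (1963) for fewer mixtures. Schmeidler (1989) kept mixtures of comonotonic acts and obtained Choquet expected utility. Gilboa and Schmeidler (1989) kept mixtures with constant acts. Without ambiguity aversion, their condition gives the invariant biseparable preferences of Ghirardato et al.\ (2004). Maccheroni et al.\ (2006) weakened it further. Principi, Wakker, and Wang (2023; henceforth PWW) kept mixtures of anticomonotonic (AC) acts and found that expected utility still follows.

Their finding invites a wider question. Comonotonicity and AC are two among a continuum of ways in which acts can covary. Which models can be reached through the others?

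This paper answers that question for restrictions given by connected outcome patterns. A pattern is a bounded set of utility pairs. Two acts fit it if, for some unit and origin of utility, their utilities form a point of the pattern in every state. A restriction is any family of patterns. Increasing curves give comonotonicity, decreasing curves give AC, and horizontal segments give mixtures with constants. No probabilities are involved, and patterns need not be monotonic, smooth, or even curves.

For monotonic continuous certainty equivalents, families of connected patterns produce only seven models (Theorem \ref{seven}; Theorem \ref{pref} gives the version for preferences). Five form the familiar chain: general monotonic preferences, weak certainty independence, certainty independence, Choquet expected utility, and expected utility. The other two add neutrality toward perfect hedges to the third and fourth. In this sense the known weakenings of independence are exhaustive.

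The main step concerns one connected pattern that is not contained in a line (Theorem \ref{one}). Every such pattern forces a Choquet integral. If it contains two oppositely ordered points, then it forces an expectation. Thus one arbitrary nonlinear continuous increasing contract can replace all comonotonic pairs in Schmeidler's theorem, and one arbitrary nonlinear continuous hedge can replace all AC pairs in PWW's. If sure amounts are evaluated additively, then the contract may be any bounded nonaffine function on an interval. One special case confirms, for their expected utility theorem, PWW's conjecture that a much narrower ``maxmin'' form of AC suffices.

PWW read their theorem as locating the critical tests of expected utility. An exact equivalence, however, leaves open that very small AC violations accompany large violations elsewhere when there are many states. Theorem \ref{robust} excludes this on bounded utility ranges, with a bound that is linear in the AC violation and does not depend on the state space.

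The closest earlier results treat particular pairs of acts. Besides Schmeidler (1986, 1989) and PWW, they include characterizations of the Choquet integral through truncations or put--call parity (Anger, 1977; Couceiro and Marichal, 2010; Cerreia-Vioglio et al., 2015). Bastianello et al.\ (2022) obtained self-conjugate Choquet integrals from another parity. Truncations cut an act into layers. A general pattern offers no such decomposition, and we use a maximum principle instead. That method is in the spirit of Bauer (1958); Paneah (2003) applied maximum principles to Cauchy equations on curves for functions of one variable. When probabilities are given, additivity under other dependence conditions has been studied by Wang and Zitikis (2021), Mu et al.\ (2024), and Huang (2025). Chambers and Echenique (2025) derived approximate expected utility from approximate independence for all pairs of acts at unbounded stakes. Our bound uses bounded stakes and only AC pairs. It rests on a theorem of Kalton and Roberts (1983).

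\section{Pattern restrictions for functionals}\label{functionals}

Let $\Omega$ be a state space with a sigma-algebra $\F$ of events. In this section, \emph{acts} are bounded measurable real functions, and their space $B(\Omega,\F)$ carries the sup-norm. A \emph{certainty equivalent (CE) functional} is a continuous map $I:B(\Omega,\F)\to\R$ that is monotonic ($X\ge Y$ implies $I(X)\ge I(Y)$) and has $I(c)=c$ for constants $c$. It is \emph{constant additive} if $I(X+c)=I(X)+c$ for all $X,c$. It is \emph{constant linear} if, in addition, $I(\lambda X)=\lambda I(X)$ for all $\lambda\ge0$. It is \emph{odd} if $I(-X)=-I(X)$ for all $X$.

A \emph{weighting function} $W:\F\to[0,1]$ is nondecreasing under inclusion, with $W(\emptyset)=0$ and $W(\Omega)=1$. If $X$ takes values $x_1\le\dots\le x_n$ on a partition $A_1,\dots,A_n$, then its \emph{Choquet integral} is
\[
x_1+\sum_{j=1}^{n-1}(x_{j+1}-x_j)\,W(A_{j+1}\cup\dots\cup A_n).
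\]
The integral extends by continuity to a constant linear CE functional $I$ that is additive on comonotonic pairs (Schmeidler, 1986). The functional $-I(-X)$ is the Choquet integral for the \emph{conjugate} $\overline W(A)=1-W(A^c)$, so $I$ is odd exactly when $W=\overline W$. An \emph{expectation} $\E_P$ is the integral for a finitely additive probability $P$.

\begin{definition}\label{fit}
A \emph{pattern} is a nonempty bounded set $S\subset\R^2$. Acts $X,Y$ \emph{fit} $S$ if there are $\lambda>0$ and $\tau\in\R$ such that
\[
(\lambda X(\omega)+\tau,\ \lambda Y(\omega)+\tau)\in S\quad\text{for all }\omega .
\]
A functional $I$ is \emph{$S$-affine} if, for all $X,Y$ that fit $S$,
\begin{equation}\label{aff}
I(\alpha X+(1-\alpha)Y)=\alpha I(X)+(1-\alpha)I(Y)\quad\text{for all }\alpha\in[0,1].
\end{equation}
A \emph{restriction} $\cS$ is a nonempty family of patterns, and $I$ is \emph{$\cS$-affine} if it is $S$-affine for every $S\in\cS$.
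\end{definition}

The parameters $\lambda,\tau$ reflect that utility has no natural unit or origin. A pattern is \emph{straight} if it lies in a line, and \emph{bent} otherwise. It is \emph{concordant} if $(x-x')(y-y')\ge0$ for any two of its points $(x,y)$ and $(x',y')$. It is \emph{gapless} if its projection on at least one axis is an interval of positive length. Connected patterns with more than one point are gapless. So is the graph of any bounded function on $[0,1]$.

\begin{theorem}[One pattern suffices]\label{one}
Let $S$ be a bent gapless pattern and $I$ a CE functional. Assume that $S$ is connected or that $I$ is constant additive.
\begin{enumerate}[label=(\alph*)]
\item If $S$ is concordant, then $I$ is $S$-affine if and only if it is a Choquet integral.
\item If $S$ is not concordant, then $I$ is $S$-affine if and only if it is an expectation.
\end{enumerate}
\end{theorem}

For instance, the graph of $x^2$ on $[0,1]$ characterizes the Choquet integral. Its graph on $[-\delta,1]$ characterizes expectation, however small $\delta>0$ is.

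For the full classification we assign each connected pattern a type. Single points and subsets of the diagonal have \emph{type 0}. Any other straight pattern has \emph{type 1} if its slope is $1$, \emph{type 2} if it is vertical or has another nonnegative slope, and \emph{type 3} if its slope is negative. A bent pattern has \emph{type 4} if it is concordant and \emph{type 5} otherwise.

\begin{theorem}[Seven models]\label{seven}
Let $\cS$ be any restriction consisting of connected patterns. The class of $\cS$-affine CE functionals is given by the following table.
\begin{center}\upshape
\begin{tabular}{ll}
\hline
Highest type in $\cS$ & Class\\
\hline
0 & all CE functionals\\
1 & constant additive CE functionals\\
2 & constant linear CE functionals\\
3 & odd constant linear CE functionals\\
4, with type 3 absent & Choquet integrals\\
4, with type 3 present & Choquet integrals with $W=\overline W$\\
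5 & expectations\\
\hline
\end{tabular}
\end{center}
The seven classes are distinct if there are three disjoint nonempty events.
\end{theorem}

Proofs are collected in Appendix B. Section \ref{intuition} explains their main ideas.

\section{Pattern restrictions for decision under uncertainty}

Now let outcomes form a mixture space $\C$ in the sense of Herstein and Milnor (1953), for example a convex set of lotteries. A preference relation $\pp$ is given on acts and, through constant acts, on outcomes. Here an act is a map $\Omega\to\C$ that is bounded in preference by two outcomes and under which preference intervals have measurable preimages. Acts are mixed state by state.

\begin{assumption}\label{basic}
The relation $\pp$ is a nontrivial weak order with the following properties. If $X(\omega)\pp Y(\omega)$ for all $\omega$, then $X\pp Y$. The sets $\{\alpha:\alpha X+(1-\alpha)Z\pp Y\}$ and $\{\alpha:Y\pp\alpha X+(1-\alpha)Z\}$ are closed in $[0,1]$ for all acts. For outcomes, $x\sim y$ implies $\alpha x+(1-\alpha)z\sim\alpha y+(1-\alpha)z$.
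\end{assumption}

By Herstein and Milnor (1953), preferences over outcomes are then represented by an affine utility $U$, unique up to unit and origin. We say that $X,Y$ fit a pattern if $U\circ X$ and $U\circ Y$ do. This does not depend on the choice of $U$.

\begin{definition}
\emph{$\cS$-independence} holds if, whenever $X,Y$ fit a pattern in $\cS$,
\begin{equation}\label{ind}
X\sim x\text{ and }Y\sim y\ \Longrightarrow\ \alpha X+(1-\alpha)Y\sim\alpha x+(1-\alpha)y
\end{equation}
for all outcomes $x,y$ and all $\alpha\in(0,1)$. \emph{Certainty independence} requires Eq.~\ref{ind} whenever $Y$ is constant.
\end{definition}

Under certainty independence, the conclusion of Eq.~\ref{ind} is equivalent to $\alpha X+(1-\alpha)Y\sim\alpha x+(1-\alpha)Y$, which is the form used by PWW.

\begin{theorem}\label{pref}
Let Assumption \ref{basic} hold, and suppose that $U(\C)=\R$ or that certainty independence holds. For a restriction $\cS$ consisting of connected patterns, the following are equivalent.
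\begin{enumerate}[label=(\roman*)]
\item $\cS$-independence holds.
\item $\pp$ is represented by $X\mapsto I(U\circ X)$ for some $I$ in the class that Theorem \ref{seven} assigns to $\cS$.
\end{enumerate}
\end{theorem}

Type 0 corresponds to the general preferences of Cerreia-Vioglio et al.\ (2011), type 1 to the weak certainty independence of Maccheroni et al.\ (2006), and type 2 to invariant biseparability. The axioms of Schmeidler and of PWW both include certainty independence, so their representations follow with no condition on the range of $U$.

Call two acts \emph{exclusive} if in each state at least one of them yields its own worst outcome. Exclusive pairs are AC. They are one of the two kinds of pairs in the maxmin conjecture in Appendix A of PWW. They include all pairs with a constant act and all pairs that fit the type 5 pattern $([0,1]\times\{0\})\cup(\{0\}\times[0,1])$. By Theorem \ref{pref}, independence for exclusive pairs alone gives expected utility.

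\section{The intuition of the classification}\label{intuition}

Two separate mechanisms are at work. The first removes all curvature within a ranking of the states. Up to unit and origin, the acts with a given ranking of $n$ states form a simplex. Its boundary consists of acts with fewer outcomes, where by induction $I$ is a Choquet integral. Consider an interior act at which $I$ is farthest from that integral. A bent pattern provides a segment, starting at this act, along which the discrepancy is affine. After a small strictly convex term has been added to the discrepancy, no interior maximum can survive. One direction at each act is enough, so the shape of the pattern is irrelevant. Straight patterns provide no direction, because they only change the unit, origin, or sign of an act.

The second mechanism removes the kinks between rankings. If a pair is not comonotonic, then two events exchange ranks as the mixing weight varies. A Choquet integral stays affine through that exchange only if their decision weights do not change. With a bent pattern the exchange can be made to occur while a third event stays strictly above or below, and additivity of $W$ follows. With a straight decreasing pattern, all ranks reverse at once, and only $W=\overline W$ follows.

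Hence the collapse found by PWW does not depend on hedging being maximal. Perfect hedges (type 3) leave much room for nonlinearity, whereas any connected imperfect hedge (type 5) leaves none.

\section{Critical tests: approximate independence}

Fix outcomes $M\succ m$ with $U(M)=1$ and $U(m)=0$, and identify the acts between them with their utility profiles. Then $I(X)$ is the observable weight $p$ for which $X\sim pM+(1-p)m$. The next result uses only even mixtures, and it assumes no exact form of certainty independence.

\begin{theorem}\label{robust}
Let $I$ map the $[0,1]$-valued acts into $[0,1]$, with $I(c)=c$ for constants. Suppose that
\[
\Bigl|I\Bigl(\frac{X+Y}{2}\Bigr)-\frac{I(X)+I(Y)}{2}\Bigr|\le\eps
\]
for all exclusive $[0,1]$-valued acts $X,Y$. Then there is a finitely additive probability $P$ such that $|I(X)-\E_P X|\le388\,\eps$ for all $[0,1]$-valued acts $X$.
\end{theorem}

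Conversely, a functional within $\delta$ of an expectation violates Eq.~\ref{aff} by at most $2\delta$. On these acts, the largest AC violation, the largest violation over all pairs, and the distance to expected utility therefore agree up to universal factors. We have not optimized the constant; the bound of Ho and Kania (2026) would lower it.

Under certainty independence, each single imperfect hedge also tests expected utility uniformly over state spaces. Here we obtain no explicit rate.

\begin{proposition}\label{uniform}
Let $S$ be a bent gapless pattern that is not concordant. For every $\delta>0$ there is $\eps>0$, depending only on $S$ and $\delta$, with the following property. If a constant linear CE functional satisfies Eq.~\ref{aff} up to error $\eps$ whenever $(X,Y)$ takes its values in $S$, then on $[0,1]$-valued acts it is within $\delta$ of an expectation.
\end{proposition}

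\section{Limits of the classification}

The following examples show that three assumptions in Theorem \ref{one} cannot be dropped.

\begin{example}
(a) \emph{A free unit of utility.} With two states, let $I(x_1,x_2)=\min(x_1,x_2+1)$ and $g(u)=u+\sin(2\pi u)/7$. The function $g$ is increasing and $g(u+1)=g(u)+1$. Hence $X$ and $g(X)$ lie on the same side of the line $x_1=x_2+1$, and Eq.~\ref{aff} holds for them. Yet $I$ is not a Choquet integral. The theorem thus fails if $\lambda=1$ is required in Definition \ref{fit}.

(b) \emph{No gaps.} With three states, let $S=([0,1]\times\{0\})\cup\{(3,1)\}$, and let $I(X)$ be the larger of the median of $X$ and $(\min X+\max X)/2$. If a fitting pair sends exactly one state to $(3,1)$, then its mixtures share a ranking and the second term is the larger for all of them. For other fitting pairs, constant linearity gives Eq.~\ref{aff}. So $I$ is $S$-affine. It is not a Choquet integral, having a kink at $(0,1,2)$.

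(c) \emph{Connectedness or constant additivity.} With two states, let $S=\{(u,u):0\le u\le1\}\cup\{(1,2)\}$, which is bent and gapless. Let
\[
I(X)=\min X+w(\min X)(\max X-\min X),
\]
where $w:\R\to(0,1)$ is continuous and strictly increasing. Nonconstant acts that fit $S$ have the same minimum and a common ranking. So this CE functional is $S$-affine, although it is not constant additive.
\end{example}

Our restrictions say which outcome pairs may occur together. Conditions that name a reference outcome, as in prospect theory, lie outside them. So do conditions that refer to particular events or probabilities, and conditions that require certain outcome pairs to occur, such as having a common best state.

\section{Conclusion}

For monotonic continuous certainty equivalents, restricting independence by connected outcome patterns gives one of seven models. Whether a pattern is bent determines whether it forces rank dependence, and whether a bent pattern contains a hedge determines whether it forces additive beliefs. The theorems of Schmeidler and PWW are instances of this one classification. On bounded utility ranges, AC tests moreover detect every departure from expected utility up to a universal factor.

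\section*{Appendix A: Ordinal restrictions and parities}

Comonotonicity and AC depend only on how each act ranks the states. For restrictions with this property, connectedness can be replaced by a mild richness condition. Call $\cS$ \emph{ordinal} if it is closed under the maps $(x,y)\mapsto(\phi(x),\psi(y))$, where $\phi,\psi$ are increasing bijections of $\R$.

\begin{proposition}\label{ordinal}
Let $\cS$ be ordinal. Suppose that for each $n$, some pattern in $\cS$ has at least $n$ distinct first coordinates and at least two distinct second coordinates. Then the $\cS$-affine CE functionals are the Choquet integrals if all patterns are concordant, the expectations if some bent pattern is not concordant, and the Choquet integrals with $W=\overline W$ otherwise.
\end{proposition}

For insurance contracts, a single additivity relation can replace the continuum of mixing weights.

\begin{proposition}\label{parity}
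Let $f:[a,b]\to\R$ be nonaffine, with $f(u)$ and $u-f(u)$ nondecreasing. A constant additive CE functional $I$ is a Choquet integral if and only if
\begin{equation}\label{par}
I(\lambda X)=I(\lambda f(X))+I(\lambda X-\lambda f(X))
\end{equation}
for all $\lambda>0$ and all $[a,b]$-valued acts $X$.
\end{proposition}

The case $f(u)=\max(u,0)$ on $[-1,1]$ is the put--call parity characterization of Cerreia-Vioglio et al.\ (2015), on $B(\Omega,\F)$ and at zero interest. Theorem \ref{one}(b) has no direct analogue with a single weight. The AC acts $\max(X,0)$ and $-X$ are evaluated additively by every Choquet integral with $W=\overline W$ (Bastianello et al., 2022).

\section*{Appendix B: Proofs}

We start with four observations.

First, $S$-affinity is unchanged if the two coordinates of $S$ are interchanged.

Second, a pair of acts with values in the closure of $S$ is a uniform limit of simple pairs with values in $S$. For CE functionals, $S$-affinity is therefore unchanged by taking the closure. Closure preserves being straight, bent, concordant, nonconcordant, gapless, or connected, and it preserves types. So we may take $S$ compact.

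Third, a monotonic constant additive functional is $1$-Lipschitz.

Fourth, let $p\ne q$, and let $\varphi:\R\to\R$ be continuous with $\varphi(0)=0$. Then
\begin{equation}\label{ray}
\parbox{0.84\textwidth}{if $\varphi$ is affine between $\lambda p$ and $\lambda q$ for every real $\lambda\neq0$, then $\varphi$ is linear on $[0,\infty)$, and on all of $\R$ when $pq<0$.}
\end{equation}
Indeed, every nonzero number is interior to one of these intervals, and so is $0$ when $pq<0$.

\bigskip\noindent{\sc Proof of Theorem \ref{one}.} We use four lemmas.

\begin{lemma}\label{translation}
Let $S$ be a compact connected pattern with more than one point, not contained in the diagonal. Every $S$-affine CE functional is constant additive.
\end{lemma}

\begin{proof}
Take $(x_0,y_0)\in S$ with $\sigma=y_0-x_0\ne0$. Each point of a compact connected metric space with more than one point lies in arbitrarily small compact connected subsets with more than one point (Nadler, 1992, Corollary 5.5). Take such sets $S_k\subset S$ containing $(x_0,y_0)$, with diameters tending to $0$. After passing to a subsequence, and interchanging coordinates if needed, each $S_k$ projects onto an interval of positive length on the first axis.

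Fix a simple act $X$. Choose $\lambda_k\in(0,1/k)$ and $\tau_k$ so that $X_k=\lambda_kX+\tau_k$ has its values in that interval. Choose a simple act $Z_k$ so that $(X_k,X_k+Z_k)$ has its values in $S_k$. Then $Z_k\to\sigma$ uniformly, and $X$ and $X+Z_k/\lambda_k$ fit $S$. Thus $s\mapsto I(X+sZ_k)$ is affine on $[0,k]$. In the limit, $s\mapsto I(X+s\sigma)$ is affine on $[0,\infty)$. Its slope is $\sigma$, because $I(X+s\sigma)-s\sigma$ lies between $\min X$ and $\max X$. Applying this to $X-s\sigma$ covers shifts of the opposite sign. Continuity extends the result to all acts.
\end{proof}

We regard vectors in $\R^n$ as acts on $n$ states and write $\mathbf 1=(1,\dots,1)$. Say that a restriction $\cS$ \emph{supplies partners} if, for every $n\ge3$ and every $x^*$ with $x^*_1<\dots<x^*_n$, there is a map $y$ from a neighborhood of $x^*$ to $\R^n$ such that:
\begin{itemize}
\item $x$ and $y(x)$ fit a pattern in $\cS$ for each $x$ in that neighborhood;
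\item $y$ is continuous at $x^*$;
\item $y(x^*)\notin\operatorname{span}\{\mathbf 1,x^*\}$, that is, the points $(x_i^*,y_i(x^*))$ are not collinear.
\end{itemize}

\begin{lemma}\label{partners}
If $S$ is compact, bent, and gapless, then $\{S\}$ supplies partners, after interchanging coordinates if needed.
\end{lemma}

\begin{proof}
Let $S$ project onto $[a,b]$ on the first axis, with $a<b$. The function $g(u)=\max\{v:(u,v)\in S\}$ is upper semicontinuous. Hence its continuity points in $(a,b)$ form a dense $G_\delta$ set $G$. Fix $x^*$. Call an increasing affine map $\theta$ a \emph{placement} if $\theta(x^*_i)\in G$ for all $i$.

If the points $(\theta(x_i^*),g(\theta(x_i^*)))$ are not collinear for some placement, then $y_i(x)=\theta^{-1}(g(\theta(x_i)))$ has the three required properties. So suppose that they are collinear for every placement. We first show that $g$ agrees on $G$ with an affine function.

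Put $\rho_i=(x_i^*-x_1^*)/(x_n^*-x_1^*)$. Let $Q\subset[0,1]$ be the smallest set that contains $0$ and $1$ and, with any $p<p'$, all the points $p+\rho_i(p'-p)$. This set is countable, and it is dense because $0<\rho_2<1$. Each map $(u,w)\mapsto u+p(w-u)$ is continuous and open. By Baire's theorem, the pairs with $u+(w-u)Q\subset G$ are therefore dense in $\{(u,w):a<u<w<b\}$.

Fix such a pair. Each step in the generation of $Q$ corresponds to a placement. By induction, the graph of $g$ over $u+(w-u)Q$ lies on the chord joining $(u,g(u))$ and $(w,g(w))$. By continuity at points of $G$, so does the graph over $G\cap[u,w]$. Any three points of $G$ lie in one such interval $[u,w]$. Hence $g$ agrees on $G$ with an affine function $L$.

Being closed, $S$ contains the graph of $L$ over $[a,b]$. Being bent, it also contains a point $(u_0,v_0)$ with $v_0\ne L(u_0)$. Let $j=n$ if $u_0>a$, and $j=1$ if $u_0=a$. Put $\theta_x(z)=u_0+\lambda(z-x_j)$, with $\lambda>0$ so small that all $\theta_x(x_i)$ lie in $[a,b]$ for $x$ near $x^*$. Define
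\[
y_j(x)=\theta_x^{-1}(v_0),\qquad y_i(x)=\theta_x^{-1}\bigl(L(\theta_x(x_i))\bigr)\quad(i\ne j).
\]
This map is continuous, and $x,y(x)$ fit $S$. The $n-1\ge2$ points $(x_i,y_i(x))$ with $i\ne j$ determine a line that misses the remaining point.
\end{proof}

\begin{lemma}[Maximum principle]\label{maximum}
If $\cS$ supplies partners, then every constant additive $\cS$-affine CE functional $I$, on any state space, is a Choquet integral.
\end{lemma}

\begin{proof}
\noindent{\sc Step 1} [Two outcomes].
Take a vector $x$ and its partner $y\notin\operatorname{span}\{\mathbf 1,x\}$. Since $y-x$ is not constant, there are $i,j$ for which $p=x_i-x_j$ differs from $q=y_i-y_j$. For any event $A$, the acts $x_j+p1_A$ and $y_j+q1_A$ fit a pattern in $\cS$. This remains true after multiplying both by a positive number or interchanging $i$ and $j$. By constant additivity, $\varphi(t)=I(t1_A)$ satisfies the premise of (\ref{ray}). Hence $I(t1_A)=tI(1_A)$ for $t\ge0$.

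\medskip\noindent{\sc Step 2} [An extremal discrepancy].
Let $\K_n$ be the set of constant additive $\cS$-affine CE functionals on $\R^n$. Its members are $1$-Lipschitz and vanish at $0$, and its defining conditions are preserved under limits. So $\K_n$ is compact under locally uniform convergence. If $J\in\K_n$ and $\lambda>0$, then $J_\lambda(x)=J(\lambda x)/\lambda$ also defines a member of $\K_n$.

Write $t_j(x)=x_{j+1}-x_j$ and $t(x)=(t_1(x),\dots,t_{n-1}(x))$. Let $C_n=\{x:t(x)\ge0\}$, and let $e_j$ be the indicator of $\{j+1,\dots,n\}$. Define
\[
D_J(x)=J(x)-x_1-\sum_{j=1}^{n-1}t_j(x)J(e_j).
\]
We show by induction on $n$ that $D_J=0$ on $C_n$ for all $J\in\K_n$. Step 1 covers $n=2$. Let $n\ge3$. Merging two adjacent states turns a member of $\K_n$ into one of $\K_{n-1}$. Hence $D_J$ vanishes on the boundary of $C_n$.

Let $r(x)=x_n-x_1$, and let $N(x)$ be the Euclidean norm of $t(x)$. On the simplex $\Delta=\{x\in C_n:x_1=0,\ x_n=1\}$ we have $N\le1$. Suppose that the claim fails for $n$. By Step 1, $J_\lambda(e_j)=J(e_j)$, so
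\begin{equation}\label{scale}
D_J(\lambda x+c\mathbf 1)=\lambda D_{J_\lambda}(x)\qquad(\lambda>0,\ c\in\R).
\end{equation}
Thus $|D_J(x)|>\eta$ for some $\eta>0$ and some $(J,x)\in\K_n\times\Delta$. Let $(J,x^*)$ maximize $|D_J(x)|+\eta N(x)$ over this compact set, and let $H>\eta$ be the maximum. Then $D_J(x^*)\ne0$, so $x^*$ has strictly increasing coordinates. By Eq.~\ref{scale},
\begin{equation}\label{bound}
|D_J(x)|+\eta N(x)\le H\,r(x)\quad\text{on }C_n,\text{ with equality at }x^*.
\end{equation}

\medskip\noindent{\sc Step 3} [Contradiction].
Take a partner map $y$ at $x^*$. Put $d=y(x^*)-x^*$ and $\ell=J(y(x^*))-J(x^*)$. Affinity gives
\begin{equation}\label{forward}
J(x^*+sd)=J(x^*)+s\ell\qquad(0\le s\le1).
\end{equation}
To find the derivative from the other side, let $x^s=x^*-sd$ for small $s>0$. Affinity between $x^s$ and $y(x^s)$, together with continuity of $y$ at $x^*$, gives
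\[
J\bigl(x^s+s(y(x^s)-x^s)\bigr)=J(x^s)+s\ell+o(s).
\]
The argument on the left is $x^*+o(s)$. As $J$ is Lipschitz, $J(x^*-sd)=J(x^*)-s\ell+o(s)$. So $s\mapsto J(x^*+sd)$ is differentiable at $0$.

Let $\sigma$ be the sign of $D_J(x^*)$ and put
\[
h(s)=\sigma D_J(x^*+sd)+\eta N(x^*+sd)-H\,r(x^*+sd).
\]
This function is differentiable at $0$, and by Eq.~\ref{bound} it has a local maximum there. Hence $h(0)=h'(0)=0$. The vectors $t(x^*)$ and $t(d)$ are linearly independent, because $d\notin\operatorname{span}\{\mathbf 1,x^*\}$. So $N(x^*+sd)$ is strictly convex in $s$. By Eq.~\ref{forward}, the other terms of $h$ are affine on $[0,1]$. Therefore $h(s)>0$ for small $s>0$, a contradiction. This completes the induction.

\medskip\noindent{\sc Step 4} [General state spaces].
For any partition $A_1,\dots,A_n$ into events, the map $x\mapsto I(\sum_i x_i1_{A_i})$ belongs to $\K_n$. So on simple acts $I$ is the Choquet integral for $W(A)=I(1_A)$. By continuity, this holds on all acts.
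\end{proof}

\begin{lemma}\label{kinks}
Let $I$ be the Choquet integral for $W$, and let $S$ be any pattern. If $S$ is concordant, then $I$ is $S$-affine. If $S$ is straight and not concordant, then $I$ is $S$-affine if and only if $W=\overline W$. If $S$ is bent and not concordant, then $I$ is $S$-affine if and only if $W$ is additive.
\end{lemma}

\begin{proof}
Acts that fit a concordant pattern are comonotonic, which gives the first claim. Otherwise take oppositely ordered points $(x_1,y_1),(x_2,y_2)\in S$. Write $z_i=\alpha x_i+(1-\alpha)y_i$. Then $z_1-z_2$ changes sign at some $\alpha^*\in(0,1)$.

Let $S$ be straight. Assign the two points to $A$ and $A^c$. Affinity across $\alpha^*$ gives $I(-1_A)=-I(1_A)$, so $W=\overline W$. Conversely, $W=\overline W$ makes $I$ odd and constant linear. Every fitting pair has $Y=c+\beta X$ for some real $c,\beta$, so Eq.~\ref{aff} holds.

Let $S$ be bent. Take $(x_3,y_3)\in S$ off the line through the first two points. Then $z_3\ne z_1=z_2$ at $\alpha^*$. Given disjoint events $A_1,A_2$, assign the three points to $A_1$, $A_2$, and $(A_1\cup A_2)^c$. If $z_3<z_1$ at $\alpha^*$, then near $\alpha^*$ the value of the mixture is an affine function of $\alpha$ plus
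\[
\tfrac12|z_1-z_2|\bigl(W(A_1)+W(A_2)-W(A_1\cup A_2)\bigr).
\]
So affinity forces $W$ to be additive. If $z_3>z_1$ at $\alpha^*$, then the same calculation for the negatives of the mixtures shows that $\overline W$ is additive, and then so is $W$. The converse is immediate.
\end{proof}

To finish the proof of Theorem \ref{one}, let $I$ be $S$-affine. It is constant additive by assumption or by Lemma \ref{translation}. By Lemmas \ref{partners} and \ref{maximum} it is a Choquet integral. Lemma \ref{kinks} gives the remaining assertions. \qed

\bigskip\noindent{\sc Proof of Theorem \ref{seven}.}
We first treat one pattern $S$. For type 0, fitting acts are equal or both constant, so Eq.~\ref{aff} always holds. For all other types, $S$-affinity implies constant additivity by Lemma \ref{translation}. For type 1 this is also sufficient, because fitting acts differ by a constant. Theorem \ref{one} covers types 4 and 5.

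A compact pattern of type 2 or 3 is a segment with some midpoint $(x_0,y_0)$ and direction $(p,q)$, where $p\ne q$. Type 3 means $pq<0$. For any act $Z$ and all real $\delta$ near $0$, the acts $x_0+\delta pZ$ and $y_0+\delta qZ$ fit $S$. By rescaling and constant additivity, $\varphi(t)=I(tZ)$ satisfies the premise of (\ref{ray}). So $I$ is constant linear, and odd for type 3. Conversely, every fitting pair has the form $c+pZ$, $c'+qZ$. The coefficient of $Z$ in its mixtures changes sign only for type 3. The stated properties therefore imply Eq.~\ref{aff}.

The class for $\cS$ is the intersection of the classes for its patterns. The classes shrink as the type increases, except that those for types 3 and 4 need not be nested. Their intersection consists of the odd Choquet integrals. This proves the table.

For distinctness, let $x_1,x_2,x_3$ be the values of an act at states in three disjoint events. The functionals
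\begin{gather*}
\bigl(\tfrac12x_1^3+\tfrac12x_2^3\bigr)^{1/3},\qquad \min(x_1,x_2+1),\qquad \min\bigl(x_1,\tfrac12(x_2+x_3)\bigr),\\
\operatorname{median}\bigl(x_1,x_2,\tfrac12(x_2+x_3)\bigr),\qquad\min(x_1,x_2),\qquad\operatorname{median}(x_1,x_2,x_3)
\end{gather*}
belong to the first six rows, respectively, and to no later row. In particular, the third and fourth are not Choquet integrals because they have a kink at $(1,0,2)$. \qed

\bigskip\noindent{\sc Proof of Theorem \ref{pref}.}
Under (ii), $X\sim x$ means $I(U\circ X)=U(x)$, so Eq.~\ref{aff} gives Eq.~\ref{ind}.

Assume (i). If $X$ is bounded by outcomes $M\pp m$, then monotonicity, mixture continuity, and connectedness of $[0,1]$ give a mixture $x$ of $M$ and $m$ with $X\sim x$. Put $I(U\circ X)=U(x)$. By monotonicity of $\pp$, this functional is well defined and monotonic, and it fixes constants and represents $\pp$. Its domain consists of all measurable functions with values in a compact subinterval of $U(\C)$, since each is obtained by mixing two outcomes statewise. On this domain Eq.~\ref{ind} is Eq.~\ref{aff}.

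If $U(\C)=\R$, then the domain is $B(\Omega,\F)$. By mixture continuity, $s\mapsto I(Z+s)$ has closed upper and lower level sets in $[-1,1]$ and is thus continuous there. Monotonicity then gives sup-norm continuity. So $I$ is an $\cS$-affine CE functional.

If certainty independence holds, normalize $U$ so that $0$ is interior to its range. We have $I(\alpha Z+(1-\alpha)c)=\alpha I(Z)+(1-\alpha)c$ on the domain. Taking $c=0$ shows that $I$ has a unique positively homogeneous extension to $B(\Omega,\F)$. Scaling acts down into the domain shows that the extension is monotonic, constant additive, and $\cS$-affine. It is therefore a CE functional, and being constant linear it represents $\pp$ under every normalization of $U$.

In both cases Theorem \ref{seven} applies. \qed

\bigskip\noindent{\sc Proof of Theorem \ref{robust}.}
Kalton and Roberts (1983, Theorem 4.1) proved the following. If a real function $W$ on an algebra of sets has $W(\emptyset)=0$ and
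\begin{equation}\label{near}
|W(A\cup B)-W(A)-W(B)|\le\gamma\quad\text{for all disjoint }A,B,
\end{equation}
then there is a finitely additive real $\mu$ with $|W-\mu|\le45\gamma$. We need a version with a probability.

\begin{lemma}\label{KR}
If $W:\F\to[0,1]$ satisfies $W(\emptyset)=0$, $W(\Omega)=1$, and Eq.~\ref{near}, then $|W-P|\le90\gamma$ for some finitely additive probability $P$.
\end{lemma}

\begin{proof}
Put $\delta=45\gamma$. We may assume $\delta<1$. The set function $\mu$ above is bounded. Its Jordan decomposition has $\mu^-(\Omega)\le\delta$ and $|\mu^+(\Omega)-1|\le\delta$. Let $P=\mu^+/\mu^+(\Omega)$. If $\mu^+(\Omega)\ge1$, then $P-\mu=\mu^--(\mu^+-P)$ is a difference of nonnegative additive set functions, each of mass at most $\delta$. Otherwise $P-\mu$ is nonnegative, with mass $1-\mu(\Omega)\le\delta$. Either way $|P-\mu|\le\delta$.
\end{proof}

Write $a\approx_k b$ for $|a-b|\le k\eps$, and put $W(A)=I(1_A)$. All acts below have values in $[0,1]$. The pairs $(Z,0)$, $(Z,1)$, and $(1_A,1_{A^c})$ are exclusive, so
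\begin{equation}\label{half}
I\bigl(\tfrac Z2\bigr)\approx_1\tfrac12I(Z),\qquad I\bigl(\tfrac{Z+1}2\bigr)\approx_1\tfrac12(I(Z)+1),\qquad \tfrac12(W(A)+W(A^c))\approx_1\tfrac12 .
\end{equation}
If $ZZ'=0$, then $Z,Z'$ are exclusive. Combining this with the first relation in Eq.~\ref{half}, applied to $Z+Z'$, gives
\begin{equation}\label{disjoint}
I(Z+Z')\approx_4 I(Z)+I(Z').
\end{equation}
In particular, Lemma \ref{KR} yields a probability $P$ with $|W-P|\le360\eps$.

Now let $X$ be any act and $A$ any event, and put $T=\frac12(X+1)1_A$. Then
\[
\tfrac12(X+1_A)=T+\tfrac12X1_{A^c},\qquad \tfrac12(X1_A+1)=T+\tfrac121_{A^c}.
\]
Both right-hand sides are sums of acts with disjoint supports. Eqs.~\ref{half} and \ref{disjoint} give
\[
I\bigl(\tfrac12(X+1_A)\bigr)\approx_5 I(T)+\tfrac12I(X1_{A^c}),\qquad
\tfrac12\bigl(I(X1_A)+1\bigr)\approx_6 I(T)+\tfrac12W(A^c).
\]
Eliminating $I(T)$, and using the same equations once more, we get
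\begin{align*}
I\bigl(\tfrac12(X+1_A)\bigr)&\approx_{11}\tfrac12\bigl(I(X1_A)+I(X1_{A^c})\bigr)+\tfrac12\bigl(1-W(A^c)\bigr)\\
&\approx_3\tfrac12\bigl(I(X)+W(A)\bigr).
\end{align*}

We finish with the classical device of splitting off a binary digit. Let $H=\sup_Z|I(Z)-\E_PZ|$, which is at most $1$. Every act $Z$ equals $\frac12(X+1_A)$, where $A=\{Z>\frac12\}$ and $X=2Z-1_A$ has values in $[0,1]$. Hence $H\le14\eps+\frac12H+180\eps$, that is, $H\le388\eps$. \qed

\bigskip\noindent{\sc Proof of Proposition \ref{uniform}.}
Fix an integer $k\ge2$ with $273/k\le\delta$. The constant linear CE functionals on $\R^{k+1}$ form a compact set. Those with error $0$ are $S$-affine by constant linearity, and hence linear by Theorem \ref{one}. By compactness, there is $\eps>0$ such that each one with error at most $\eps$ is within $1/k$ of a linear functional on $[0,1]^{k+1}$.

Apply this to $I$ on partitions into $k+1$ possibly empty events. Then $W(A)=I(1_A)$ satisfies Eq.~\ref{near} with $\gamma=3/k$. Lemma \ref{KR} gives $P$ with $|W-P|\le270/k$. For a $[0,1]$-valued act $X$, let $X'=\frac1k\sum_{j=1}^k1_{\{X\ge j/k\}}$. The level sets of $X'$ form such a partition, so $I(X')$ is within $2/k$ of $\frac1k\sum_{j=1}^kW(X\ge j/k)$. It is thus within $272/k$ of $\E_PX'$. Finally, $I(X)-I(X')$ and $\E_PX-\E_PX'$ both lie in $[0,1/k]$. \qed

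\bigskip\noindent{\sc Proof of Proposition \ref{ordinal}.}
Fix $n\ge3$ and a pattern as in the hypothesis. It lies in no horizontal or vertical line, so two of its points differ in both coordinates. Extend them to $n$ points of the pattern with distinct first coordinates, listed in increasing order of those coordinates. Their second coordinates form a nonconstant vector $v$. By ordinality, every strictly increasing $x\in\R^n$ fits a pattern in $\cS$ together with $\psi(v)$, for every increasing bijection $\psi$.

Let $I$ be an $\cS$-affine CE functional. Taking $\psi(v)=c+\delta v$ and letting $\delta\downarrow0$ gives Eq.~\ref{aff} for simple $X$ and constant $Y$. By continuity, $I$ is constant linear.

Given a strictly increasing $x^*$, we can choose $\psi$ with $\psi(v)\notin\operatorname{span}\{\mathbf 1,x^*\}$. This is automatic if two coordinates of $v$ are equal, and otherwise it is achieved by perturbing one coordinate. The constant map $y(x)=\psi(v)$ shows that $\cS$ supplies partners. Lemmas \ref{maximum} and \ref{kinks} complete the proof. \qed

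\bigskip\noindent{\sc Proof of Proposition \ref{parity}.}
Choquet integrals satisfy Eq.~\ref{par} by comonotonic additivity. For the converse we follow the proof of Lemma \ref{maximum}, defining $\K_n$ through Eq.~\ref{par} in place of $\cS$-affinity.

For Step 1, let $\varphi(t)=I(t1_A)$. Applied to two-outcome acts, Eq.~\ref{par} gives $\varphi(s+t)=\varphi(s)+\varphi(t)$ whenever $s,t>0$ and $s/(s+t)$ is the slope of a chord of $f$. Since $f$ is continuous and nonaffine, these slopes form an interval of positive length. So the identity holds on a nonempty open cone. For $(s,t)$ in that cone and small $u,u'$,
\[
\varphi(s+t+u+u')-\varphi(s+t+u)=\varphi(t+u')-\varphi(t),
\]
which does not depend on $u$. Being continuous, $\varphi$ is affine near $s+t$. Every positive number is such a sum, so $\varphi$ is linear on $[0,\infty)$.

Steps 2 and 4 are unchanged. For Step 3, Lemma \ref{partners} applied to the graph of $f$ gives $\beta>0$ and $\tau$ such that $\beta x^*+\tau\mathbf 1\in[a,b]^n$ and
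\[
y=f(\beta x^*+\tau\mathbf 1)/\beta\notin\operatorname{span}\{\mathbf 1,x^*\},
\]
where $f$ acts coordinatewise. Put $z=x^*-y$. Both $y$ and $z$ lie in $C_n$. Eq.~\ref{par} and constant additivity give $D_J(x^*)=D_J(y)+D_J(z)$. The vectors $t(y),t(z)$ are linearly independent, so $N(x^*)<N(y)+N(z)$. By Eq.~\ref{bound},
\[
H=|D_J(x^*)|+\eta N(x^*)<H\,r(y)+H\,r(z)=H,
\]
a contradiction. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anger, B. (1977). Representation of capacities. \emph{Mathematische Annalen} 229, 245--258.

Anscombe, F.J. and R.J. Aumann (1963). A definition of subjective probability. \emph{Annals of Mathematical Statistics} 34, 199--205.

Bastianello, L., A. Chateauneuf, and B. Cornet (2022). Put-call parities, absence of arbitrage opportunities and non-linear pricing rules. arXiv:2203.16292.

Bauer, H. (1958). Minimalstellen von Funktionen und Extremalpunkte. \emph{Archiv der Mathematik} 9, 389--393.

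Cerreia-Vioglio, S., P. Ghirardato, F. Maccheroni, M. Marinacci, and M. Siniscalchi (2011). Rational preferences under ambiguity. \emph{Economic Theory} 48, 341--375.

Cerreia-Vioglio, S., F. Maccheroni, and M. Marinacci (2015). Put--call parity and market frictions. \emph{Journal of Economic Theory} 157, 730--762.

Chambers, C.P. and F. Echenique (2025). Decision theory and the ``almost implies near'' phenomenon. arXiv:2502.07126.

Couceiro, M. and J.-L. Marichal (2010). Axiomatizations of Lov\'asz extensions of pseudo-Boolean functions. arXiv:1007.0714.

Ghirardato, P., F. Maccheroni, and M. Marinacci (2004). Differentiating ambiguity and ambiguity attitude. \emph{Journal of Economic Theory} 118, 133--173.

Gilboa, I. and D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 141--153.

Herstein, I.N. and J. Milnor (1953). An axiomatic approach to measurable utility. \emph{Econometrica} 21, 291--297.

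Ho, B.S. and T. Kania (2026). Halving the original Kalton--Roberts upper bound for nearly additive set functions. arXiv:2606.06807.

Huang, M. (2025). Partial comonotonicity and distortion riskmetrics. arXiv:2506.07472.

Kalton, N.J. and J.W. Roberts (1983). Uniformly exhaustive submeasures and nearly additive set functions. \emph{Transactions of the American Mathematical Society} 278, 803--816.

Maccheroni, F., M. Marinacci, and A. Rustichini (2006). Ambiguity aversion, robustness, and the variational representation of preferences. \emph{Econometrica} 74, 1447--1498.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2024). Monotone additive statistics. \emph{Econometrica} 92, 995--1031.

Nadler, S.B. (1992). \emph{Continuum Theory: An Introduction}. Marcel Dekker.

Paneah, B. (2003). On the solvability of functional equations associated with dynamical systems with two generators. \emph{Functional Analysis and Its Applications} 37, 46--60.

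Principi, G., P.P. Wakker, and R. Wang (2023). Anticomonotonicity for preference axioms: The natural counterpart to comonotonicity. arXiv:2307.08542.

Schmeidler, D. (1986). Integral representation without additivity. \emph{Proceedings of the American Mathematical Society} 97, 255--261.

Schmeidler, D. (1989). Subjective probability and expected utility without additivity. \emph{Econometrica} 57, 571--587.

Wang, R. and R. Zitikis (2021). An axiomatic foundation for the Expected Shortfall. \emph{Management Science} 67, 1413--1429.

\endgroup
\end{document}
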